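# On the Narrowest Outlier Fences with Prescribed Swamping Robustness for Shape-Constrained Univariate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An outlier identifier can always be made harder to swamp by widening its fences, at the price of masking more. We determine that price exactly for three kinds of univariate model: log-concave densities, their heavy-tailed extensions with a given tail index, and densities unimodal about their median.

Suppose that, throughout one of these classes, the population median must stay unflagged when a fraction $\kappa$ of the sample is replaced arbitrarily. For large samples from a member $G$, we show that replacing a fraction $\varepsilon$ masks points out to an explicit limit $U_G(\kappa+\varepsilon)$, whatever the identifier. A single explicit rule attains this limit for all $G$ in the class and all $\varepsilon<1-\kappa$. At a fixed confidence level, our finite-sample upper and lower bounds differ by $O(\sqrt n)$ replacements. In the first two kinds of model, any central interquantile interval may take the place of the median.

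When inliers are allowed as replacements, the best asymptotic Type A swamping breakdown point compatible with Tukey's normal fences is 0.559 over symmetric unimodal densities and 0.536 over log-concave densities. That of the boxplot at the normal is below 0.41.

*AMS 2000 Subject Classification:* Primary 62G35; Secondary 62G15, 62G30

*Key words and phrases:* Outlier detection; Boxplot; Masking; Swamping; Largest nonidentifiable outlier; Log-concavity.

## 1 Introduction

A rule for identifying outliers in univariate data amounts in practice to a pair of fences. Contaminants may push the fences outward, so that outliers are masked, or drag them away from the regular data, so that central points are swamped. We ask how much masking is unavoidable once a given protection against swamping is demanded, and which rule suffers no more than that.

Breakdown points for masking (MBP) and swamping (SBP) go back to Davies and Gather (1993) and were placed in a general framework by Serfling and Wang (2014). Wang and Serfling (2015) evaluate them for leading univariate rules. They obtain (MBP, SBP) $=(1/2,1/2)$ for the median and MAD, $(1/4,3/4)$ for the boxplot, and $(1/3,2/3)$ for a variant boxplot based on tertiles. Wang and Serfling (2018) treat multivariate rules.

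The univariate results leave two matters open. First, the definitions permit arbitrary replacements, but the swamping values are computed for outlying replacements only, with inliers explicitly set aside. Second, a breakdown point says when the fences become unbounded and nothing about how wide they are before then. The natural measure of width is the *largest nonidentifiable outlier* of Davies and Gather (1993). It has been used to compare particular rules (see also Becker and Gather, 2001), but to our knowledge its minimum under a swamping constraint has not been found.

We find this minimum, with arbitrary replacements, for several nonparametric classes. For example, suppose that an asymptotic Type A SBP of $\kappa\ge 1/2$ is required at every symmetric unimodal density. Then, on standard normal data, replacing a fraction $\varepsilon<1-\kappa$ masks points out to

$$
t\sqrt{\pi/2}\,\exp\!\big(\chi^2_{3,t}/2\big),\qquad t=\kappa+\varepsilon, \tag{1}
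$$

where $\chi^2_{3,t}$ is the $t$-quantile of the chi-square distribution with three degrees of freedom. In the limit, our rule masks nothing beyond this point. It is equally sharp at every other distribution of its class and uses no knowledge of that distribution or of $\varepsilon$.

The closest optimality results concern robust confidence intervals, beginning with Huber (1968). Yohai and Zamar (2004) treat the median of an arbitrary continuous distribution under gross-error contamination below $1/2$. They show that a widened sign-test interval is asymptotically shortest on clean data. Chan, Van Parys and Bennouna (2024) show that a regular confidence set valid under total variation corruption must contain every model within the corruption distance. The coupling step in our lower bound is an instance of this known principle.

Extrapolation from two order statistics under a hazard rate assumption is due to Hanson and Koopmans (1964). Dümbgen, Kolesnyk and Wilke (2017) and Laha, Miao and Wellner (2021) use such extrapolation to refine confidence bands. Our contribution is the exact solution of the total variation extremal problem over the shape classes. It shows that a suitably corrected extrapolation is optimal at every contamination level, including levels above $1/2$, where rank-based intervals are infinite.

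Section 2 gives the definitions and a key lemma. Section 3 presents the least favorable distributions, the lower bound, and the rule attaining it. Section 4 applies these to the boxplot. All proofs are in the Appendix.

## 2 Background definitions and tools

### 2.1 Identifiers, swamping and masking

Let $\mathbb X_n$ be a random sample from $F$. Let $\mathbb X_{n,k}$ denote any data set obtained from it by replacing at most $k$ observations by arbitrary values, which may depend on the whole sample.

An *identifier* assigns to each data set $Z\in\mathbb R^n$ a nonoutlier region $A(Z)\subset\mathbb R$, such as $\{x:O(x,Z)\le\lambda\}$ for an outlyingness function $O$. We assume only that $\{(Z,x):x\in A(Z)\}$ is Borel, which makes the events below universally measurable. Equivariance is not assumed.

Fix $\gamma\in[0,1)$, and put $p=(1-\gamma)/2$ and $\bar F=1-F$. The $\gamma$ level nonoutliers of $F$ under centered rank outlyingness form the interval

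$$I(F)=\{x:|2F(x)-1|\le\gamma\}.$$

Its upper endpoint $q(F)$ satisfies $\bar F(q(F))=p$. We use the following terms.

- The identifier **withstands $k$ replacements** if $I(F)\subset A(\mathbb X_{n,k})$ for every $\mathbb X_{n,k}$.
- A point $u$ is **$m$-maskable** if $u\in A(\mathbb X_{n,m})$ for some $\mathbb X_{n,m}$.

The extreme $m$-maskable points are the largest nonidentifiable outliers on the two sides.

For breakdown points we measure population outlyingness by scaled deviation from the median. By Lemmas 1 and 3 of Wang and Serfling (2015), $\mathrm{MBP}^{(A)}>m/n$ then means that the $m$-maskable points form a bounded set. Likewise, $\mathrm{SBP}^{(A)}>k/n$ means that some neighborhood of the median lies in every $A(\mathbb X_{n,k})$. The latter implies withstanding $k$ replacements with $\gamma=0$. We do not treat the Type B breakdown points.

### 2.2 The classes of distributions

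For $\xi\ge0$, let $\mathcal F_\xi$ consist of the distributions having a density $f$ for which $\psi(f)$ is convex, where

$$\psi(y)=-\log y\quad(\xi=0),\qquad \psi(y)=y^{-\xi/(1+\xi)}\quad(\xi>0),\qquad \psi(0)=\infty .$$

Thus $\mathcal F_0$ is the log-concave class. For $\xi>0$ we obtain the $s$-concave densities with $s=-\xi/(1+\xi)$, which include the Student and Pareto distributions with tail exponent $1/\xi$. These classes increase with $\xi$. Their densities are bounded and unimodal and need not be symmetric.

Let $\mathcal F_{-1}$ consist of the distributions whose density is nondecreasing to the left of the median and nonincreasing to its right. This includes every symmetric unimodal density.

**Throughout, either $\xi\ge0$ and $\gamma\in[0,1)$, or $\xi=-1$ and $\gamma=0$.**

Put $\Lambda(y)=\int_y^1v^{-1-\xi}\,dv$ for $y>0$. For every $F\in\mathcal F_\xi$,

$$\Lambda(\bar F)\ \text{ is convex on }(-\infty,q(F)]. \tag{2}$$

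For $\xi=-1$ this is immediate, since $\Lambda(\bar F)=F$. For $\xi\ge0$ it follows from the known fact that $-\log\bar F$ (if $\xi=0$) or $\bar F^{-\xi}$ (if $\xi>0$) is convex on $\mathbb R$. See Borell (1975), or Proposition 1 of Laha, Miao and Wellner (2021).

### 2.3 A key lemma

For $x,y>0$ define

$$\rho(x,y)=\frac{\big(\Lambda(p)-\Lambda(y)\big)_+}{\Lambda(y)-\Lambda(x+y)} .$$

This equals $(y-\frac12)_+/x$ for $\xi=-1$ and $(\log(y/p))_+/\log(1+x/y)$ for $\xi=0$. The denominator is $\int_y^{x+y}v^{-1-\xi}dv$, so $\rho$ is nondecreasing in $y$ and nonincreasing in $x$. It is strictly decreasing in $x$ when $y>p$.

**Lemma 1** *Let $F\in\mathcal F_\xi$, $a<b$ and $x,y>0$. If $F(b)-F(a)\ge x$ and $\bar F(b)\le y$, then*
$$q(F)\le b+(b-a)\rho(x,y).$$

For $G\in\mathcal F_\xi$ and $t>0$ define

$$U_G(t)=\inf_{a<b:\ G(b)-G(a)>t}\Big\{b+(b-a)\,\rho\big(G(b)-G(a)-t,\ \bar G(b)+t\big)\Big\}. \tag{3}$$

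This is nondecreasing in $t$, finite for $t<1$, and infinite for $t\ge1$. Define $L_G(t)=-U_{G^-}(t)$, where $G^-$ is the reflection of $G$ about $0$. Each $\mathcal F_\xi$ is closed under reflection, so statements about $U_G$ carry over to $L_G$.

## 3 Results on optimal fences

Section 3.1 solves the population problem. Sections 3.2 and 3.3 give the lower bound and the identifier attaining it. Section 3.4 summarizes the results for normal data.

### 3.1 Least favorable distributions

Let $d$ denote total variation distance.

**Proposition 2** *Let $G\in\mathcal F_\xi$.*

(i) *If $F\in\mathcal F_\xi$, $t>0$ and $d(F,G)\le t$, then $q(F)\le U_G(t)$.*

(ii) *For every $u>q(G)$ there is $F_u\in\mathcal F_\xi$ with $q(F_u)=u$ and $U_G\big(d(F_u,G)\big)=u$.*

(iii) *$U_G$ is continuous on $(0,1)$, exceeds $q(G)$, and tends to $\infty$ as $t\uparrow1$.*

**Remarks.** (a) The construction of $F_u$ has two regimes. In the *extrapolation regime*, $F_u$ agrees with $G$ up to a point. It then continues with a flat stretch ($\xi=-1$), an exponential tail ($\xi=0$), or a Pareto tail ($\xi>0$). In the *rank regime*, mass is only moved across $u$ from left to right, and $U_G(t)=G^{-1}(1-p+t)$. This is the fence given by centered rank outlyingness.

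(b) For $\xi=-1$ and symmetric $G$, the proof shows that $F_u$ can be taken symmetric in the extrapolation regime. □

### 3.2 A lower bound for all identifiers

**Theorem 3** *Suppose that at every $F\in\mathcal F_\xi$ an identifier withstands $k$ replacements with probability at least $1-\alpha$. Let the sample come from $G\in\mathcal F_\xi$, let $m\ge0$ and $\Delta>0$, and suppose that $t=(k+m-\Delta)/n>0$. Then each point of*
$$\big(L_G(t),\,U_G(t)\big)$$
*is $m$-maskable with probability at least $1-\alpha-\exp(-2\Delta^2/n)$.*

**Remarks.** (a) The case $m=0$ bounds the fences on clean data.

(b) Some restriction on shape is needed. For $p<t<1$, $\xi>0$ and $G$ with density $g$, every pair in (3) has
$$\rho\ge(t/p)^\xi-1,\qquad b\ge G^{-1}(t),\qquad b-a\ge t/\sup g.$$
Hence $U_G(t)\to\infty$ as $\xi\to\infty$. In particular, protecting the median of every unimodal density against a fraction of replacements above $1/2$ forces the fences to diverge with $n$, even on clean normal data. □

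### 3.3 An identifier attaining the bound

Fix $k$ and $\Delta\ge1$. For a data set $Z$ with ordered values $z_1\le\dots\le z_n$, put

$$x_{ij}=\frac{j-i+1-k-2\Delta}{n},\qquad y_j=\frac{n-j+k+\Delta}{n}.$$

Define

$$\hat U(Z)=\min_{i<j:\ x_{ij}>0}\big\{z_j+(z_j-z_i)\,\rho(x_{ij},y_j)\big\},\qquad \hat L(Z)=-\hat U(-Z), \tag{4}$$

with $\min\emptyset=\infty$, and let $A^*(Z)=\{x:\hat L(Z)\le x\le\hat U(Z)\}$. This identifier is affine equivariant and is computed in $O(n^2)$ operations.

**Theorem 4** *Let the sample come from any $G\in\mathcal F_\xi$. With probability at least $1-2\exp(-2\Delta^2/n)$, both of the following hold for $A^*$.*

(i) *Some neighborhood of $I(G)$ lies in every $A^*(\mathbb X_{n,k})$. Thus $A^*$ withstands $k$ replacements and has $\mathrm{SBP}^{(A)}>k/n$.*

(ii) *For every $m\ge0$, all $m$-maskable points lie in $[L_G(t),U_G(t)]$, where $t=(k+m+4\Delta)/n$. In particular, $\mathrm{MBP}^{(A)}\ge1-(k+4\Delta)/n$.*

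The bounds in Theorems 3 and 4 differ by $5\Delta$ replacements, whatever $G$, $k$ and $m$. In the limit they coincide.

**Corollary 5** *Let $k/n\to\kappa\in(0,1)$ and $m/n\to\varepsilon\in[0,1-\kappa)$, and let the sample come from $G\in\mathcal F_\xi$.*

(i) *Suppose that at each fixed $F\in\mathcal F_\xi$ a sequence of identifiers withstands $k$ replacements with probability tending to 1. Then each point of $\big(L_G(\kappa+\varepsilon),U_G(\kappa+\varepsilon)\big)$ is $m$-maskable with probability tending to 1.*

(ii) *With $\Delta=\sqrt{n\log n}$, the identifiers $A^*$ form such a sequence. The infimum and supremum of their $m$-maskable points converge in probability to $L_G(\kappa+\varepsilon)$ and $U_G(\kappa+\varepsilon)$.*

**Remarks.** (a) Once the class and the swamping requirement are fixed, no further asymptotic trade-off remains. A competitor cannot gain at one distribution of the class, on one side, or at one contamination level by accepting a loss elsewhere.

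(b) The sum $x_{ij}+y_j$ does not involve $k$. In effect, (4) charges the replacements to only one end of the chord from $z_i$ to $z_j$. Widening a confidence band by $k/n$ charges them to both ends and gives no finite fence once $k>n/2$.

(c) The allowance $\Delta$ is conservative, and we make no claim of optimality for small $n$. □

### 3.4 Summary for normal data

Let $G=\Phi$, with density $\varphi$. The following formulas are read off from the proof of Proposition 2.

**Examples.** (i) *Unimodal about the median.* The extrapolation regime is parametrized by $b\ge b_0$, where $b_0\approx1.400$ solves $\Phi(b)-\frac12=2b\varphi(b)$. There
$$t=2\Phi(b)-1-2b\varphi(b)=P(\chi_3^2\le b^2),\qquad U_\Phi(t)=\frac{t}{2\varphi(b)},$$
which is (1). For $t\le\Phi(b_0)-\frac12\approx0.419$ we have $U_\Phi(t)=\Phi^{-1}(\frac12+t)$.

(ii) *Log-concave.* For $a<q(\Phi)$ put
$$r=\frac{\varphi(a)}{\bar\Phi(a)},\qquad b=2r-a,\qquad u=a+\frac1r\log\frac{\bar\Phi(a)}p.$$
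Then $U_\Phi(t)=u$, where $t=\varphi(b)/r-\bar\Phi(b)$ if $b\le u$, and $t=p-\bar\Phi(u)$ otherwise. □

The table gives $U_\Phi(t)$, with the centered rank fence for comparison.

| $t=\kappa+\varepsilon$ | 0.25 | 0.40 | 0.50 | 0.60 | 2/3 | 0.75 |
|---|---|---|---|---|---|---|
| Median protected, centered rank | 0.7 | 1.3 | ∞ | ∞ | ∞ | ∞ |
| Median protected, optimum for $\mathcal F_{-1}$ | 0.7 | 1.3 | 2.0 | 3.3 | 4.6 | 7.3 |
| Median protected, optimum for $\mathcal F_0$ | 0.7 | 1.3 | 2.2 | 3.9 | 5.6 | 9.4 |
| Middle half protected, optimum for $\mathcal F_0$ | 2.1 | 4.1 | 6.3 | 9.8 | 13.5 | 21.2 |

For protecting the median over $\mathcal F_{-1}$, centered rank outlyingness is thus exactly optimal at the normal up to $t\approx0.419$. It breaks down at $t=1/2$, whereas the optimal fences remain finite for every $t<1$.

## 4 Implications for the Boxplot

In this section $\gamma=0$. At $N(0,1)$ the fences of the boxplot converge to $\pm2.698$, as do those of the rule Median $\pm\,4\,$MAD. The tertile boxplot of Wang and Serfling (2015), with multiplier 2.64, has limiting fences $\pm2.705$.

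### 4.1 Swamping by inliers

Consider a box between the $\beta$ and $1-\beta$ quantiles, with multiplier $c$. Put $z=\Phi^{-1}(1-\beta)$ and $a=cz/(1+c)$. In a large normal sample, move the lowest observations, in a fraction slightly above $\Phi(a)-\beta$, into the interval $(a,z)$. The lower end of the box then exceeds $a$ while the upper end stays near $z$. Since $a-c(z-a)=0$, the lower fence becomes positive and the population median is flagged. Asymptotically, therefore, $\mathrm{SBP}^{(A)}<0.41$ for the boxplot and $\mathrm{SBP}^{(A)}<0.29$ for the tertile boxplot.

Similarly, moving the lowest 38% of the sample to the point 1 makes the median 1 and the MAD less than $1/4$, because $\Phi(1.25)-\Phi(0.75)>0.12$. Hence Median $\pm\,4\,$MAD has $\mathrm{SBP}^{(A)}\le0.38$ asymptotically.

These values do not contradict the published values $3/4$, $2/3$ and $1/2$, which concern outlying replacements only.

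### 4.2 The best swamping robustness for given normal fences

We say that a sequence of identifiers *has SBP at least $\kappa$ at $F$* if $P_F(\mathrm{SBP}^{(A)}>\kappa')\to1$ for every $\kappa'<\kappa$.

**Proposition 6** *Suppose that, on clean $N(0,1)$ samples, a sequence of identifiers flags each fixed point above $w$ with probability tending to 1.*

(i) *If it has SBP at least $\kappa\in(0,1)$ at every $F\in\mathcal F_\xi$, then $U_\Phi(\kappa)\le w$. For $\xi=-1$ and $w\ge b_0$, the assumption is needed only at symmetric $F$.*

(ii) *If it is affine equivariant and $w<2.71$, then $P_\Phi(\mathrm{SBP}^{(A)}\le0.63)\to1$.*

*Interpretation.* For $w=2.698$, part (i) limits $\kappa$ to about 0.559 over symmetric unimodal densities and about 0.536 over log-concave densities. By Theorem 4 and Corollary 5, both limits are attained by (4). With $\xi=-1$, this gives a rule that has Tukey's limiting normal fences and, asymptotically,
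$$\mathrm{MBP}^{(A)}\ge0.44,\qquad \mathrm{SBP}^{(A)}\ge0.55$$
throughout $\mathcal F_{-1}$. Under arbitrary replacements at the normal, it improves on both boxplots in both breakdown points.

By part (ii), no affine equivariant rule calibrated like either boxplot can reach an SBP of $2/3$ or $3/4$ under arbitrary replacements, even if normality is known. Over symmetric unimodal densities, these two values are available precisely when the normal fences are moved out to about $\pm4.6$ and $\pm7.3$.

## Appendix

**Proof of Lemma 1.** Write $q=q(F)$. If $q\le b$ there is nothing to prove. Otherwise (2) gives
$$\frac{\Lambda(p)-\Lambda(\bar F(b))}{q-b}\ \ge\ \frac{\Lambda(\bar F(b))-\Lambda(\bar F(a))}{b-a}>0 .$$
Thus $q\le b+(b-a)\rho\big(F(b)-F(a),\bar F(b)\big)$. The result follows from the monotonicity of $\rho$. □

**Proof of Proposition 2.** For (i), apply Lemma 1 to each pair in (3), with $x=G(b)-G(a)-t$ and $y=\bar G(b)+t$.

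For (ii), let $g$ be the density of $G$, write $q=q(G)$, and fix $u>q$. The support of $g$ is an interval, so $\bar G(u)<p$. In view of (i), it suffices to find $F\in\mathcal F_\xi$ with $\bar F(u)=p$ and $U_G(\tau)\le u$, where $\tau=d(F,G)$.

*Step 1: a tangent line.* Put $R=\Lambda(\bar G)$. The function $x\mapsto(\Lambda(p)-R(x))/(u-x)$ is continuous on $(-\infty,q]$ and positive for $x<q$. It vanishes at $q$ and tends to 0 at $-\infty$. It therefore attains a maximum $r>0$ at some $a<q$. Since $R\ge\Lambda(p)$ on $[q,u]$,

$$\Lambda(p)+r(x-u)\le R(x)\quad\text{for all }x\le u,\ \text{ with equality at }x=a. \tag{5}$$

For $c>0$ define $H_c$ and $h_c$ by
$$\Lambda(H_c(x))=\Lambda(p)+c(x-u),\qquad h_c=-H_c'=cH_c^{1+\xi},$$
wherever the first equation has a solution. Then $H_c(u)=p$ and $H_r(a)=\bar G(a)$. Taking one-sided derivatives in (5) gives

$$g(a-)\le h_r(a)\le g(a+). \tag{6}$$

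For $\xi=-1$ we have $h_c=c$. For $\xi\ge0$, the function $\psi(h_c)$ is affine with positive slope, and $H_c(x)\to0$ as $x\to\infty$.

*Step 2: two sufficient conditions.* It is enough to find $F\in\mathcal F_\xi$, with density $f$ and $\bar F(u)=p$, satisfying one of the following. Inequalities between densities are meant almost everywhere.

- **(E)** $\bar F=H_r$ on $[a,u]$, and for some $b\in(a,u]$ we have $f\le g$ on $(a,b)$ and $f\ge g$ elsewhere.
- **(R)** $f\le g$ on $(-\infty,u)$ and $f\ge g$ on $(u,\infty)$.

These are the extrapolation and rank regimes. Under (E), $\tau=\int_a^b(g-f)=H_r(b)-\bar G(b)$. Hence
$$\bar G(b)+\tau=H_r(b),\qquad G(b)-G(a)-\tau=H_r(a)-H_r(b)>0.$$
The pair $(a,b)$ is therefore admissible in (3) at $t=\tau$, with $\rho=(u-b)/(b-a)$, and its term equals $u$.

Under (R), $\tau=p-\bar G(u)$. The pair $(a,u)$ is admissible because $G(u)-G(a)-\tau=\bar G(a)-p>0$. It has $\rho=0$, so its term also equals $u$.

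*Step 3: the construction for $\xi\ge0$.* Take $g$ upper semicontinuous, so that $V=\psi(g)$ is convex and lower semicontinuous. By (6), $a$ is either an interior point of the support or its left endpoint, and $g(a)\ge h_r(a)$.

Because $\psi(h_r)$ is affine, the set $\{x\ge a:g(x)\ge h_r(x)\}$ is a closed interval starting at $a$. Call its right endpoint $b$. The functions $g$ and $h_r$ have equal integrals over $[a,\infty)$ but different integrals over $[u,\infty)$. It follows that $a<b<\infty$.

*Case $b\le u$.* Let $f=g$ on $(-\infty,a)$ and $f=h_r$ on $[a,\infty)$. This is a density satisfying (E). If $a$ is the left endpoint of the support, $\psi(f)$ is clearly convex. Otherwise $g$ is continuous at $a$, and (6) gives $V(a)=\psi(h_r(a))$. Since $V\le\psi(h_r)$ on $[a,b]$, the one-sided derivatives of $V$ at $a$ do not exceed the slope of $\psi(h_r)$. So $\psi(f)$ is again convex.

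*Case $b>u$.* Now $u$ is interior to the support, and $c=g(u)/p^{1+\xi}$ satisfies $c\ge r$. Let $T$ be the affine function $\psi(h_c)$, extended to $\mathbb R$, and let $\sigma_0>0$ be its slope. Note that $T(u)=V(u)$. For $\sigma\ge\sigma_0$ define

$$W_\sigma(x)=\begin{cases}\max\{V(x),\ V(u)+\sigma(x-u)\},&x\le u,\\[3pt] V(u)+\displaystyle\int_u^x\min\{V'(y),\sigma\}\,dy,&x>u,\end{cases}$$

where $V'$ is the right derivative, taken to be $+\infty$ from the right endpoint of the support onward. Both pieces are convex. Their derivatives at $u$ satisfy $\min\{V'(u-),\sigma\}\le\min\{V'(u+),\sigma\}$, so $W_\sigma$ is convex.

To the right of $u$, the function $W_\sigma$ agrees with $V$ until the slope reaches $\sigma$, and it increases afterward. Thus $W_\sigma\ge\inf V$, and $f_\sigma=\psi^{-1}(W_\sigma)$ is well defined. We have $f_\sigma\le g$ to the left of $u$ and $f_\sigma\ge g$ to the right. It remains to adjust the masses on the two sides.

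On the right, $W_{\sigma_0}\le T$, so $\int_u^\infty f_{\sigma_0}\ge H_c(u)=p$. This integral is finite, since $W_{\sigma_0}$ eventually grows at least linearly. As $\sigma\uparrow\infty$, the functions $f_\sigma$ decrease continuously to $g$ almost everywhere on $(u,\infty)$, and $\bar G(u)<p$. By dominated convergence we can fix $\sigma\ge\sigma_0$ with $\int_u^\infty f_\sigma=p$.

On the left, $f_\sigma\ge f_{\sigma_0}=\psi^{-1}(\max\{V,T\})$. The set $\{x\le u:V(x)\le T(x)\}$ is an interval $[a',u]$, and $a'$ is finite because $V$ is bounded below. Therefore
$$\int_{-\infty}^uf_\sigma\ \ge\ G(a')+H_c(a')-p .$$
Since $c\ge r$, (5) gives $\Lambda(H_c(a'))\le R(a')$, that is, $H_c(a')\ge\bar G(a')$. The left mass is thus at least $1-p$.

Choose $\ell\in[-\infty,u)$ with $\int_\ell^uf_\sigma=1-p$. Then $f=f_\sigma1_{[\ell,\infty)}$ is a density in $\mathcal F_\xi$ satisfying (R).

*Step 4: the construction for $\xi=-1$.* Here $p=1/2$, and (5) gives $G(a)+r(u-a)=1/2$. By (6) and unimodality about $q$, there is a finite $b\ge q$ such that $g\ge r$ on $(a,b)$ and $g\le r$ outside $[a,b]$.

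If $b\le u$, choose $v>u$ with $r(v-u)+\bar G(v)=1/2$. Let $f=r$ on $[a,v]$ and $f=g$ elsewhere. This density is unimodal about its median $u$ and satisfies (E).

If $b>u$, put $c=g(u)\ge r$. The function $\min(g,c)$ is nondecreasing on $(-\infty,u]$, and its integral there is at least $G(a)+r(u-a)=1/2$. Choose $\ell\ge-\infty$ with $\int_\ell^u\min(g,c)=1/2$, and $v>u$ with $c(v-u)+\bar G(v)=1/2$. Let $f$ equal $0$ below $\ell$, $\min(g,c)$ on $[\ell,u]$, $c$ on $(u,v]$, and $g$ beyond $v$. This density is unimodal about its median $u$ and satisfies (R). This completes (ii).

For Remark (b) after the proposition, let $G$ be symmetric about 0 and let $b\le u$. Redefine $f(x)=f(2u-x)$ for $x>u$. For such $x$,
$$f(2u-x)\ge f(-x)\ge\min\{g(-x),r\}=g(x).$$
So the resulting symmetric unimodal density still satisfies (E).

For (iii), each term of (3) is continuous in $t$ and remains admissible when $t$ increases slightly. With monotonicity, this gives right continuity. Applying (i) to a small translate of $G$ gives $U_G(t)>q$. By (ii), the monotone function $U_G$ takes every value in $(q,\infty)$ on $(0,1)$. It therefore has no jumps and is unbounded. □

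**Proof of Theorem 3.** Let $L_G(t)<u<U_G(t)$. There is $F\in\mathcal F_\xi$, depending only on $G$ and $u$, with $u\in I(F)$ and $\tau=d(F,G)<t$. If $u\in I(G)$, take $F=G$. If $u>q(G)$, take $F=F_u$; then $U_G(\tau)=u<U_G(t)$ forces $\tau<t$. The remaining case follows by reflection.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent pairs with $X_i\sim G$, $Y_i\sim F$ and $P(X_i\ne Y_i)=\tau$. Let $D$ be the number of unequal pairs. Since $n\tau<k+m-\Delta$, Hoeffding's inequality gives $P(D>k+m)\le\exp(-2\Delta^2/n)$.

Suppose that $D\le k+m$ and that the identifier withstands $k$ replacements at the $Y$ sample. This event has probability at least $1-\alpha-\exp(-2\Delta^2/n)$. Form $Z$ from the $X$ sample by changing $X_i$ to $Y_i$ at $\min(D,m)$ of the unequal pairs. Then $Z$ differs from the $Y$ sample in at most $k$ places, so $u\in I(F)\subset A(Z)$. It differs from the $X$ sample in at most $m$ places, so $u$ is $m$-maskable. □

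**Proof of Theorem 4.** Let $G_n$ be the empirical distribution function of the original sample, and put $\Delta'=n\sup_x|G_n(x)-G(x)|$. By Massart (1990), $P(\Delta'\ge\Delta)\le2\exp(-2\Delta^2/n)$. Assume that $\Delta'<\Delta$ and that the observations are distinct, with smallest spacing $\delta>0$. Put $\eta=(\Delta-\Delta')/n$. These conditions are invariant under reflection, so we treat only $\hat U$.

(i) Let $Z=\mathbb X_{n,k}$ and $x_{ij}>0$. Among $z_i,\dots,z_j$ there are at least $j-i+1-k>2\Delta$ original observations. At most $n-j+k$ original observations exceed $z_j$. Hence
$$z_j-z_i\ge\delta,\qquad G(z_j)-G(z_i)\ge x_{ij}+2\eta,\qquad \bar G(z_j)\le y_j-\eta .$$

If $y_j\le p$, then $\bar G(z_j)\le p-\eta$. By continuity of $G$, the point $z_j$ exceeds $q(G)$ by a positive amount not depending on $Z$, and so does the $(i,j)$ term of (4).

If $y_j>p$, Lemma 1 shows that the $(i,j)$ term is at least
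$$q(G)+\delta\big\{\rho(x_{ij},y_j)-\rho(x_{ij}+2\eta,y_j)\big\},$$
and the expression in braces is positive.

There are finitely many pairs $(i,j)$, so $\inf_Z\hat U(Z)>q(G)$.

(ii) Let $Z=\mathbb X_{n,m}$, and let $(a,b)$ be admissible in (3) at $t=(k+m+4\Delta)/n$. The interval $[a,b]$ contains at least
$$n\big(G(b)-G(a)\big)-2\Delta-m>k+2\Delta$$
points of $Z$. Let $z_i,\dots,z_j$ be all the points it contains. Then $n-j\le n\bar G(b)+\Delta+m$, and consequently
$$x_{ij}\ge G(b)-G(a)-t>0,\qquad y_j\le\bar G(b)+t .$$
Also $z_j\le b$ and $z_j-z_i\le b-a$. By the monotonicity of $\rho$, the $(i,j)$ term of (4) is at most the $(a,b)$ term of (3). Taking the infimum gives $\hat U(Z)\le U_G(t)$, which is finite whenever $m<n-k-4\Delta$. □

**Proof of Corollary 5.** For (i), repeat the proof of Theorem 3. It uses a single distribution $F$, not depending on $n$, with $d(F,G)<\kappa+\varepsilon$. The law of large numbers gives $P(D\le k+m)\to1$.

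For (ii), the exceptional probability in Theorem 4 is $2/n^2$. Combine Theorem 4(ii) and the continuity of $U_G$ and $L_G$ with part (i). □

**Proof of Proposition 6.** (i) Suppose that $U_\Phi(\kappa)>w$. By continuity, choose $\kappa'<\kappa$ and $u$ with $\max(w,0)<u<U_\Phi(\kappa')$. Apply Corollary 5(i) with $k=\lfloor\kappa'n\rfloor$ and $m=0$. It shows that $u$ is unflagged on clean normal data with probability tending to 1, a contradiction. The argument uses the assumption only at $F_u$. For $\xi=-1$ and $u>b_0$ we are in the extrapolation regime, where $F_u$ may be taken symmetric.

(ii) Let $F=N(2.71,3^2)$. Its density lies below $\varphi$ exactly between the roots of $9x^2-(x-2.71)^2=18\log3$, which are approximately $-2.2108$ and $1.5333$. Thus
$$d(F,\Phi)\approx0.9239-0.2970<0.63 .$$
Couple samples from $F$ and $\Phi$ as before. With probability tending to 1, fewer than $0.63n$ replacements turn the first into the second, and the identifier then flags the median 2.71 of $F$. So $P_F(\mathrm{SBP}^{(A)}\le0.63)\to1$. By affine equivariance, $\mathrm{SBP}^{(A)}$ has the same distribution under $\Phi$ as under $F$. □
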